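\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumitem}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\DS}{\mathcal{D}_s}
\newcommand{\DT}{\mathcal{D}_t}
\newcommand{\DTe}{\widehat{\mathcal{D}}_t}
\newcommand{\Lsrc}{L^{\lambda}_{\DS}}
\newcommand{\Ljoint}{L^{\lambda}_{\mathrm{joint}}}
\newcommand{\Lmeta}{L^{\lambda}_{\mathrm{meta}}}
\newcommand{\Lval}{L_{\mathrm{meta},t}}
\DeclareMathOperator{\vol}{vol}

\title{Separating Meta-learning from Fine-tuning and Joint Training\\ with a Single Neuron}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu, HaoChen, Wei and Ma found a transfer problem for quadratic neural nets on which fine-tuning and joint training have constant error even with a number of target examples proportional to the dimension, while their algorithm MeRLin is exact with logarithmically many. We give a short, self-contained proof of both halves of this separation. We observe that any network can be collapsed to a single neuron without increasing its source loss or the norm of either layer. This one operation (1) identifies the features that pre-training learns, (2) shows that the target head of joint training is too small to be accurate, and (3) produces an optimum of MeRLin. The proof needs no matrix reformulation of the network, no optimization over rescalings of the layers, and no theorem from random matrix theory. All constants are explicit.
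\end{abstract}

\section{Introduction}

In transfer learning, a large source dataset is used to find features for a target task that has few labels. The usual methods are fine-tuning, which fits the source first and the target afterwards, and joint training, which fits a weighted sum of the two losses. Both can go wrong when many features solve the source task and only some of them solve the target task.

\citet{liu} made this precise for two-layer quadratic nets in dimension $d$. In their example, $k$ features solve the source task and one of them transfers. They proved that both baselines fail with $cd$ target examples. They also proved that Meta Representation Learning (MeRLin), which scores features by the validation loss of a fitted head, succeeds with $O(\log k)$ examples. Their proof, the only one we know of, uses five lemmas and two singular value estimates quoted from \citet{rv}. It writes the network as a block matrix, converts weight decay into a $2/3$-power penalty, and tracks the equality cases of the resulting inequalities. For joint training, it compares two nonconvex scalar minimization problems with different coefficients.

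Our aim is to prove the same separation without these computations. We \emph{collapse} a network by moving the entire norm of its first layer into one neuron along the transferable direction, and then refitting the head on the source. The source loss and the two layer norms do not increase \emph{separately}. So we never need to know how an optimum trades them off, or what the optimal value is. The collapse has three uses.

\begin{itemize}[leftmargin=*]
\item A pre-trained network must tie with its collapse. This leaves at most one neuron $w$, and forces $\norm{w}_1=\norm{w}_2$, so the neuron reads a single coordinate.
\item A jointly trained network must do at least as well as its collapse with one cheap memorizing neuron added. The source terms drop out of this comparison, and what remains is an upper bound on the target head.
\item The collapse of a pre-trained network minimizes both terms of the MeRLin objective at once.
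\end{itemize}

To summarize: (1) we replace the deterministic part of the analysis by the collapse; (2) we prove directly that the memorizing neuron is cheap, with an elementary form of the smoothing method of \citet{oliveira}; (3) we obtain both theorems of \citet{liu} at full strength, with explicit constants.

\section{Setup and Preliminaries}\label{sec:setup}

We work in the setting of \citet{liu}. The learner knows the source distribution $\DS$ and has a dataset $\DTe=\{(x_i,y_i)\}_{i=1}^{n_t}$ of independent draws from the target distribution $\DT$. A predictor $f_{\theta,\phi}$ has a feature extractor $\phi$ and a linear head $\theta$. Its loss on a distribution or dataset $\mathcal D$ is $L_{\mathcal D}(\theta,\phi)=\E_{\mathcal D}(f_{\theta,\phi}(x)-y)^2$. We write $x_{[j]}$ for the $j$-th coordinate of $x$, $e_j$ for the $j$-th basis vector, and $\norm{\cdot}$ for the Euclidean norm. Each algorithm below returns a global minimizer of an objective with regularization strength $\lambda>0$.

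\medskip\noindent\textbf{Pre-training} minimizes
\[
\Lsrc(\theta_s,\phi)=L_{\DS}(\theta_s,\phi)+\lambda\big(\norm{\theta_s}^2+\norm{\phi}_F^2\big).
\]
As in the original analysis, its random choice among minimizers is symmetric in the first $k$ input coordinates, which play identical roles in the source distribution below.

\medskip\noindent\textbf{Head-only fine-tuning} freezes the pre-trained extractor and fits a head on $\DTe$. Our bound will hold for every head.

\medskip\noindent\textbf{Joint training} with weight $\alpha\in[0,1]$ minimizes
\[
\Ljoint(\theta_s,\theta_t,\phi)=(1-\alpha)L_{\DS}(\theta_s,\phi)+\alpha L_{\DTe}(\theta_t,\phi)+\lambda\big(\norm{\theta_s}^2+\norm{\theta_t}^2+\norm{\phi}_F^2\big).
\]

\noindent\textbf{MeRLin} splits $\DTe$, independently of the data, into a training half and a validation half, each of size at least $\lfloor n_t/2\rfloor$. Let $\widehat\theta_t(\phi)$ be any head that minimizes the loss on the training half, and let $\Lval(\phi)$ be its loss on the validation half. With a weight $\rho>0$, MeRLin minimizes
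\[
\Lmeta(\theta_s,\phi)=\Lsrc(\theta_s,\phi)+\rho\,\Lval(\phi).
\]
The split may be drawn once, or $\Lval$ may be averaged over splits. Both versions occur in \citep{liu}, and our proof covers both.

\section{The Separation for Two-layer Quadratic Neural Nets}\label{sec:theory}

\paragraph{Models.} For $\phi=[\phi_1,\dots,\phi_m]\in\R^{d\times m}$ and $\theta\in\R^m$, the predictor is
\[
f_{\theta,\phi}(x)=\sum_{i=1}^m\theta_i\ip{\phi_i}{x}^2.
\]
For joint training we take $m\ge2$. This is implicit in \citep{liu}, whose argument also uses two neurons.

\paragraph{Source distribution.} Fix $2\le k\le d$. The label $y$ is $1$ with probability $2/3$ and $0$ otherwise. Given $y$, the coordinates of $x$ are independent. They are uniform on $\{\pm y\}$ for $j\le k$, and uniform on $\{0,\pm1\}$ for $j>k$. Thus $y=x_{[j]}^2$ for every $j\le k$.

\paragraph{Target distribution.} Here $x$ is uniform on $\{0,\pm1\}^d$ and $y=x_{[1]}^2$. This is the same construction with $k=1$, so only the first of the $k$ source features transfers.

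\medskip
The first theorem is the negative half of the separation. It gives Theorem~1 of \citep{liu} with $c=1/500$ and $\epsilon=1/40$. We have not optimized the constants.

\begin{theorem}\label{thm:baselines}
Let $n_t\le d/500$ and $\lambda>0$.
\begin{itemize}[leftmargin=*]
\item With probability at least $1-e^{-d/30}$ over $\DTe$, for all $\alpha\in[0,1]$, every minimizer $(\hat\theta_s,\hat\theta_t,\hat\phi)$ of $\Ljoint$ has $L_{\DT}(\hat\theta_t,\hat\phi)\ge 1/40$.
\item With probability at least $1-1/k$, the pre-trained extractor $\hat\phi_{\mathrm{pre}}$ has $L_{\DT}(\theta_t,\hat\phi_{\mathrm{pre}})\ge 2/9$ for every head $\theta_t$.
\end{itemize}
\end{theorem}

Joint training fails for a reason of size. An accurate target predictor needs $\norm{\theta_t}\norm{\phi}_F^2$ to be nearly $1$ or larger. Memorizing the dataset is so cheap that an optimum never pays for such a head.

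The second theorem is the positive half. It gives Theorem~2 of \citep{liu} with $\lambda_0=1/3$.

\begin{theorem}\label{thm:merlin}
Let $0<\lambda<1/3$, $\xi\in(0,1)$ and $n_t\ge 18\log(2k/\xi)+1$. With probability at least $1-\xi$, the objective $\Lmeta$ has a minimizer, and every minimizer $(\hat\theta_s,\hat\phi)$ satisfies
\[
L_{\DT}\big(\widehat\theta_t(\hat\phi),\hat\phi\big)=0.
\]
\end{theorem}

Here the source objective leaves $k$ candidate features, and one suitable validation example rules out each wrong candidate. Both proofs are in Appendix~\ref{sec:proof}.

\section{Additional Related Work}

The model and the two theorems are due to \citet{liu}, and we keep several of their ideas. These are the single-neuron description of source minimizers, the lower bound $\frac23(1-\mu)^2$ contained in Lemma~\ref{lem:mean}, the projection of $e_1$ as a memorizing neuron, and the symmetry argument for fine-tuning. Our derivation of Theorem~\ref{thm:merlin} from Lemma~\ref{lem:source} also follows their outline. The collapse and the comparisons based on it take the place of their Lemmas 1, 2, 4 and 5. The $2/3$-power form of weight decay, which we avoid, is also studied by \citet{bp}.

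Lemma~\ref{lem:memorize} rests on a weak lower bound for the smallest singular value of a tall random matrix, and much stronger bounds are known \citep{rv,km}. \citet{oliveira} proved such bounds by PAC-Bayesian smoothing with Gaussians, and \citet{mourtada} developed a non-Gaussian version. Our argument is a case of this method with uniform measure on a ball, where Jensen's inequality and a ratio of volumes replace relative entropy. The random rounding of \citet{livshyts} is a discrete way to avoid the operator norm.

For meta-learning with many tasks, \citet{bai} and \citet{saunshi} analyze the effect of the train-validation split, and \citet{chua} separate fine-tuning from frozen representations. These works concern different models.

\section{Conclusion}

We have derived the separation between MeRLin and the two baselines by comparing a network with its one-neuron collapse. Like the original theorems, our statements are about global minimizers. It would be interesting to know whether a similar comparison can describe the solutions that gradient descent reaches.

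\appendix

\section{Missing Details in Section~\ref{sec:theory}}\label{sec:proof}

\subsection{Proof of Theorem~\ref{thm:baselines}}

\begin{lemma}\label{lem:mean}
Let $\mathcal D$ be $\DS$ or $\DT$, let $f=f_{\theta,\phi}$, and put $\mu=\E_{\mathcal D}[f(x)\mid y=1]$. Then
\begin{gather}
L_{\mathcal D}(\theta,\phi)=\tfrac23(1-\mu)^2+\E_{\mathcal D}\big(f(x)-\mu y\big)^2,\label{eq:loss}\\
|\mu|\le\sum_i|\theta_i|\,\norm{\phi_i}^2\le\norm{\theta}\,\norm{\phi}_F^2.\label{eq:mu}
\end{gather}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:mean}]
We have $\E[(f(x)-\mu y)y]=0$ and $\E y^2=2/3$, so \eqref{eq:loss} is Pythagoras' theorem. Given $y=1$, the coordinates of $x$ are independent, centered and bounded by $1$. Hence $\E[\ip{\phi_i}{x}^2\mid y=1]\le\norm{\phi_i}^2$, which gives \eqref{eq:mu}.
\end{proof}

Taking $\mu$ under $\DS$, define the \emph{collapse} of $(\theta,\phi)$ by
\[
\bar\phi=\big[\norm{\phi}_F\,e_1,0,\dots,0\big],\qquad
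\bar\theta=\big(\mu/\norm{\phi}_F^2,0,\dots,0\big),
\]
with $0/0=0$. It predicts $\mu x_{[1]}^2=\mu y$, so Lemma~\ref{lem:mean} gives
\begin{equation}\label{eq:collapse}
L_{\DS}(\bar\theta,\bar\phi)\le L_{\DS}(\theta,\phi),\qquad
\norm{\bar\theta}\le\norm{\theta},\qquad
\norm{\bar\phi}_F=\norm{\phi}_F.
\end{equation}
The \emph{exact network} has $\phi_1=e_1$, $\theta_1=1$ and all other weights zero. It has zero loss and penalty $2\lambda$. We say that $\phi$ has \emph{type $j$} if it has exactly one nonzero column and that column is a multiple of $e_j$.

\begin{lemma}\label{lem:source}
If $(\theta,\phi)$ minimizes $\Lsrc$ and $\phi\ne0$, then $\phi$ has type $j$ for some $j\le k$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:source}]
We have $\theta\neq0$, since otherwise $(0,0)$ would be better. By minimality, both inequalities in \eqref{eq:collapse} are equalities. That is, $f(x)=\mu y$ on the support of $\DS$, and $|\mu|=\norm{\theta}\norm{\phi}_F^2$. Equality in \eqref{eq:mu} forces $|\theta_i|=\norm{\theta}$ whenever $\phi_i\ne0$, so $\phi$ has just one nonzero column $w$. Dividing $|f(x)|=|\mu|y$ by $\norm{\theta}$, we get
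\[
\ip{w}{x}^2=\norm{w}^2\,y\qquad\text{on the support of }\DS.
\]
Every $x\in\{\pm1\}^d$ occurs with label $1$. Matching its signs to those of $w$ gives $\norm{w}_1=\norm{w}$, so $w$ is a multiple of some $e_j$. Finally $j\le k$, because for $j>k$ the input $e_j$ occurs with label $0$.
\end{proof}

\begin{lemma}\label{lem:memorize}
If $n_t\le d/500$, then with probability at least $1-e^{-d/30}$ there is a vector $v$ with $\norm{v}\le1/8$ and $\ip{v}{x_i}^2=y_i$ for all $i\le n_t$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:memorize}]
Write $n=n_t$ and $X=[x_1,\dots,x_n]\in\R^{d\times n}$. Let $v=Xa$ be the orthogonal projection of $e_1$ onto the column space of $X$. Then $\ip{v}{x_i}^2=\ip{e_1}{x_i}^2=y_i$, and $\norm{v}^2=\ip{e_1}{Xa}\le\sqrt n\,\norm{a}$. If $\norm{v}>1/8$, this gives $\norm{Xa}\le8\sqrt n\,\norm{a}$ with $a\ne0$. Rescaling $a$, we then have a vector $u_0$ with
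\begin{equation}\label{eq:bad}
\norm{u_0}=2/3,\qquad \norm{Xu_0}^2\le29n.
\end{equation}
We show that such a vector is unlikely to exist by applying Markov's inequality to
\[
Z=\frac{1}{\vol(S)}\int_S e^{-\norm{Xu}^2}\,du,\qquad
S=\{u\in\R^n:\ 1/2\le\norm{u}\le5/6\}.
\]

Fix $u\in S$ and put $s=\norm{u}^2\in[\frac14,\frac34]$. A row $z$ of $X$ is uniform on $\{0,\pm1\}^n$, so $\E\ip{z}{u}^2=\frac23s$ and $\E\ip{z}{u}^4=\frac43s^2-\frac23\sum_iu_{[i]}^4\le\frac43s^2$. Since $e^{-t}\le1-t+t^2/2$ for $t\ge0$,
\[
\E\,e^{-\ip{z}{u}^2}\le1-\tfrac23s(1-s)\le\tfrac78.
\]
The $d$ rows are independent, so $\E Z\le(7/8)^d\le e^{-d/8}$.

Now suppose that $u_0$ satisfies \eqref{eq:bad}. The ball of radius $1/6$ around $u_0$ lies in $S$ and has volume at least $5^{-n}\vol(S)$. If $u_0+b$ is uniform in this ball, the coordinates of $b$ are centered and uncorrelated, so
\[
\E_b\norm{X(u_0+b)}^2=\norm{Xu_0}^2+\sum_i\norm{x_i}^2\,\E\, b_{[i]}^2\le29n+d/36.
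\]
Jensen's inequality gives $Z\ge5^{-n}e^{-29n-d/36}$. Therefore
\[
\Pr\big[\norm{v}>1/8\big]\le5^ne^{29n+d/36-d/8}\le e^{31n-7d/72}\le e^{-d/30}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:baselines}]
\emph{Joint training.} Take $v$ from Lemma~\ref{lem:memorize}. Any source network that uses only its first neuron can be extended by the second neuron $\phi_2=2v$ and the target head $\theta_t=(0,\frac14,0,\dots,0)$. The extension keeps the source loss, fits $\DTe$ exactly, and adds $\lambda(4\norm{v}^2+\frac1{16})\le\lambda/8$ to the penalty.

Compare a minimizer $(\hat\theta_s,\hat\theta_t,\hat\phi)$ with two such extensions. Extending the collapse of $(\hat\theta_s,\hat\phi)$ gives, by \eqref{eq:collapse},
\[
\Ljoint(\hat\theta_s,\hat\theta_t,\hat\phi)\le(1-\alpha)L_{\DS}(\hat\theta_s,\hat\phi)+\lambda\big(\norm{\hat\theta_s}^2+\norm{\hat\phi}_F^2+\tfrac18\big),
\]
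so $\norm{\hat\theta_t}^2\le1/8$. Extending the exact network bounds the minimum by $2\lambda+\lambda/8$, so $\norm{\hat\phi}_F^2\le17/8$. Thus $\norm{\hat\theta_t}\norm{\hat\phi}_F^2\le 17/(8\sqrt8)<4/5$, and Lemma~\ref{lem:mean} for $\DT$ yields
\[
L_{\DT}(\hat\theta_t,\hat\phi)\ge\tfrac23\big(1-\tfrac45\big)^2>\tfrac1{40}.
\]

\emph{Fine-tuning.} By Lemma~\ref{lem:source}, at most one row of $\hat\phi_{\mathrm{pre}}$ is nonzero. By symmetry among the first $k$ coordinates, its first row is zero with probability at least $1-1/k$. In that case the prediction of any head is independent of $y$ under $\DT$, so its loss is at least $\mathrm{Var}(y)=2/9$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:merlin}}

\begin{proof}[Proof of Theorem~\ref{thm:merlin}]
Let $h=\lfloor n_t/2\rfloor\ge9\log(2k/\xi)$, and fix one split that contributes to $\Lval$. Consider two events:
\begin{enumerate}[label=(\alph*)]
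\item The number $N$ of target examples with label $0$ is less than $h$.
\item For each $2\le j\le k$, the fixed validation half has an example with $y=1$ and $x_{[j]}=0$.
\end{enumerate}
Event (a) fails with probability at most $2^{-h}\,\E2^N=2^{-h}(4/3)^{n_t}\le\frac43(8/9)^h$. Event (b) fails with probability at most $(k-1)(7/9)^h$. These sum to at most $2ke^{-h/9}\le\xi$. Assume from now on that both events hold.

If $\phi$ has type $1$, its heads give exactly the predictors $\gamma y$ with $\gamma\in\R$. By (a), every training half contains a label $1$, so the fitted head has $\gamma=1$. Hence $\Lval(\phi)=0$ and $L_{\DT}(\widehat\theta_t(\phi),\phi)=0$. If $\phi$ has type $j$ with $2\le j\le k$, every head predicts $0$ on the example in (b), so $\Lval(\phi)>0$.

The function $\Lsrc$ is continuous and coercive, so it has minimizers. All of them have $\phi\ne0$, since $\phi=0$ costs at least $2/3$ and the exact network costs $2\lambda<2/3$. By \eqref{eq:collapse}, the collapse of a minimizer is a minimizer of type $1$. It therefore minimizes both terms of $\Lmeta=\Lsrc+\rho\Lval$ at once. So $\Lmeta$ attains its minimum, and each of its minimizers $(\hat\theta_s,\hat\phi)$ minimizes $\Lsrc$ and has $\Lval(\hat\phi)=0$. By Lemma~\ref{lem:source} and the previous paragraph, $\hat\phi$ has type $1$, and its fitted head has zero target loss.
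\end{proof}

\end{document}
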